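# Covert Communication with Noisy Entanglement Assistance: Capacity and a Gap at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noiseless pre-shared entanglement can raise the covert throughput of a finite-dimensional quantum channel from order $\sqrt n$ to order $\sqrt n\log n$. We determine how much of this gain remains when the entanglement is noisy. The channel is any finite-dimensional channel that satisfies a support condition and a non-degeneracy condition. The shared state may be chosen, with no limit on its size, from any family that is closed under tensor products and under filtering by the sender. The main example is an arbitrarily encoded state whose receiver half is stored in a noisy memory.

We prove that the covert capacity is $\kappa C_*$, where $C_*$ is a single-letter function of the channel and $\kappa\in[0,1]$ is given by an optimization over the family alone. The factor $\kappa$ never lies strictly between $1/2$ and $1$. For a memory, $\kappa=1$ exactly when the memory has positive quantum capacity. For erasure, or optical loss with any photon cutoff, at efficiency $\tau$, it equals $\tau$ up to $\tau=1/2$ and then jumps to $1$. For $k$-extendible states it equals $1/k$. Undistillable entanglement is subject to the square root law, and so is any antidegradable memory followed by arbitrarily weak depolarizing noise.

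## I. Introduction

In covert communication, a warden must be unable to tell whether anything is being sent. This requirement typically limits the message to order $\sqrt n$ bits in $n$ channel uses, for classical channels [2]–[4] and classical-quantum channels [5], [6]. This limit is the square root law (SRL).

Entanglement assistance raises the order to $\sqrt n\log n$ for bosonic channels [7], [8]. Zlotnick, Bash, and Pereg [1] showed that the same order is achievable for a qubit depolarizing channel, using weakly entangled states
$$\sqrt{1-\alpha}\,|00\rangle+\sqrt\alpha\,|11\rangle,\qquad \alpha=O(1/\sqrt n).\tag{1}$$
They asked for a treatment of general channels and for a better understanding of what the entanglement contributes.

The scheme in [1] assumes that the receiver's half of (1) is stored perfectly. This assumption matters, because the excitation probability $\alpha$ tends to zero while the noise of a memory does not. On the other hand, the parties may use any number of memory cells and any error-correcting code. It is therefore unclear which resources support the logarithm, and at what rate.

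We answer this question for the channels and resources specified in Section II. The capacity is the product of a channel factor and a resource factor $\kappa$. Roughly, $\kappa$ is the largest transmissivity of a lossy optical mode without background photons that the resource can imitate. We show that the possible values of $\kappa$ form the set $[0,\frac12]\cup\{1\}$, and we evaluate it for several families. For instance, no code improves on the uncoded fraction $\tau$ of the capacity when a lossy memory has efficiency $\tau\le\frac12$, whereas coding recovers the full capacity when $\tau>\frac12$.

The closest earlier work on imperfect resources in this regime is that of Shi, Zhang, and Zhuang [8]. They show that one bosonic scheme keeps a logarithmic advantage when the sender's share suffers loss. Noisy or unreliable assistance without covertness is studied in [9]–[12], and capacities per unit cost in [13]. Converse bounds for quantum communication over extendible, antidegradable, and general channels appear in [14]–[16]. Those bounds do not determine our capacity: the number of memory cells is unlimited here, and a memory with zero quantum capacity can still supply the logarithm.

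Section II gives the model and Section III states the results. Section IV proves the capacity formula, and Section V evaluates $\kappa$. Section VI treats an energy constraint, and Section VII discusses what remains open.

## II. Definitions and Channel Model

### A. Notation

All systems are finite-dimensional and logarithms are natural. Inner products are antilinear in the first argument, and identity factors are omitted. We write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy, and $C_Q$ for quantum capacity. A channel is *antidegradable* if it can be obtained by processing the output of its complementary channel. The letter $C$ denotes constants that never depend on $n$ or on the shared state.

### B. Channel Model

A memoryless channel $\mathcal N_{A\to BW}$ connects Alice to Bob and to the warden, Willie. Its marginals are $\mathcal B_{A\to B}$ and $\mathcal W_{A\to W}$, and $d=\dim A\ge2$. The innocent input is $|0\rangle$. Set
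$$\sigma=\mathcal B(|0\rangle\langle0|),\qquad \omega=\mathcal W(|0\rangle\langle0|),\qquad F=\mathbb 1-|0\rangle\langle0|,$$
$$\mathcal T=\{X=X^\dagger:\ \operatorname{Tr}X=0,\ FXF\ge0,\ \operatorname{Tr}FX=1\}.$$
Every non-innocent state $\rho$ has the form $|0\rangle\langle0|+\alpha X$, with $\alpha=\operatorname{Tr}F\rho$ and $X\in\mathcal T$.

**Definition 1.** The channel is *regular* if $\sigma$ and $\omega$ are invertible and $\mathcal W(X)\neq0$ for every $X\in\mathcal T$.

Thus neither receiver can recognize a non-innocent input with certainty, and Willie's state responds to first order in $\alpha$.

Define
$$\eta(X)=\int_0^\infty\operatorname{Tr}\big[(\mathcal W(X)(\omega+s)^{-1})^2\big]\,ds .$$
This is the quadratic form in the Taylor expansion
$$D(\omega+\mathcal W(X)\,\|\,\omega)=\tfrac12\eta(X)+O(\|\mathcal W(X)\|^3)\tag{2}$$
for traceless Hermitian $X$. The set $\mathcal T$ is the sum of a compact set and a subspace, so $\mathcal W(\mathcal T)$ is closed. Hence $\inf_{\mathcal T}\eta>0$ for a regular channel.

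Define an operator $J=FJF$ by
$$\langle u|J|v\rangle=\operatorname{Tr}\big[\mathcal B(|v\rangle\langle0|)\,\sigma^{-1}\,\mathcal B(|0\rangle\langle u|)\big],\qquad |u\rangle,|v\rangle\perp|0\rangle.\tag{3}$$
Complete positivity gives $\mathcal B(|v\rangle\langle0|)\sigma^{-1}\mathcal B(|0\rangle\langle v|)\le\mathcal B(|v\rangle\langle v|)$, so $0\le J\le F$. We fix an eigenbasis and write $J=\sum_{v=1}^{d-1}a_v|v\rangle\langle v|$. The channel factor is
$$C_*(\mathcal N)=\sup_{X\in\mathcal T}\frac{\operatorname{Tr}JX}{\sqrt{2\eta(X)}} .\tag{4}$$

### C. Entanglement Resources

Alice's share of the resource is $T_A$ and Bob's is $T$.

**Definition 2.** A *resource class* $\mathcal R$ is a nonempty family of states $\rho_{T_AT}$, of arbitrary finite dimensions, that is closed under tensor products and under *filtering*. Filtering means applying a completely positive map on Alice's side and renormalizing.

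The main example is a noisy memory, or distribution link, $\mathcal M_{Q\to Q'}$. Its class is
$$\mathcal R(\mathcal M)=\{(\mathrm{id}\otimes\mathcal M^{\otimes m})(\rho_{T_AQ^m}):\ m\ge1,\ \rho\text{ arbitrary}\}.$$
This allows every encoding of Bob's share into any number of cells.

Other examples are the class of all states, which is the model of [1], and the states with positive partial transpose (PPT). A further example is the class of *$k$-extendible* states. These have an extension $\rho_{T_AT_1\cdots T_k}$ whose $k$ marginals on $T_AT_j$ all equal the given state.

For $\rho\in\mathcal R$ with $T_A$ a qubit, write a purification as $|0\rangle e_0+|1\rangle e_1$, where $e_0,e_1\in T\otimes G$. We call such a pair $(e_0,e_1)$, and its scalar multiples, *admissible*. By filtering, any two linear combinations of $e_0$ and $e_1$ again form an admissible pair.

**Definition 3.** For $\lambda\ge1$, let
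$$\kappa_\lambda(\mathcal R)=\sup\frac{|\langle Oe_0,e_1\rangle|^2}{\|e_1\|^2\big(\|Oe_0\|^2+\lambda\|O^\dagger e_0\|^2\big)},\qquad \kappa(\mathcal R)=\lim_{\lambda\to\infty}\kappa_\lambda(\mathcal R).\tag{5}$$
The supremum is over admissible pairs and operators $O$ on $T$, with $0/0=0$. We abbreviate $\kappa(\mathcal R(\mathcal M))$ to $\kappa(\mathcal M)$.

The ratio does not depend on the purification. It lies in $[0,1]$ and is nonincreasing in $\lambda$.

*Remark 1.* One may regard $e_0$ as a vacuum, $e_1$ as a photon, and $O$ as Bob's creation operator. A large $\lambda$ forces the background count $\|O^\dagger e_0\|^2$ to be small. The remaining ratio is a transmissivity.

### D. Code, Covertness, and Capacity

An $\mathcal R$-assisted code consists of a shared state in $\mathcal R$, an encoding channel $T_A\to A^n$ for each of $M$ equally likely messages, and a decoding measurement on $B^nT$. Willie has no access to the resource or its purification. Alice and Bob may also share a secret key of any length. The converse allows such a key, and the achievability proof does not use one.

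The code is an $(M,n,\varepsilon,\delta)$ code if its average error probability is at most $\varepsilon$ and Willie's average state satisfies
$$D(\bar\rho_{W^n}\|\omega^{\otimes n})\le\delta .$$
As in [1], a rate $L\ge0$ is achievable if, for all fixed $\varepsilon,\delta>0$ and all large $n$, there is such a code with $\log M\ge L\sqrt{\delta n}\log n$. The covert capacity $C_{\rm cov}(\mathcal N,\mathcal R)$ is the supremum of the achievable rates.

## III. Results

**Theorem 1.** For every regular channel $\mathcal N$ and every resource class $\mathcal R$,
$$C_{\rm cov}(\mathcal N,\mathcal R)=\kappa(\mathcal R)\,C_*(\mathcal N).$$
Moreover, if $\int_1^\infty\kappa_\lambda(\mathcal R)\,d\lambda/\lambda<\infty$, then the SRL holds: $\log M=O(\sqrt n)$ for every fixed $\varepsilon<1$ and $\delta$.

In particular, a regular channel has a logarithmic gain exactly when $\kappa>0$ and $\mathcal B(|v\rangle\langle0|)\ne0$ for some $|v\rangle\perp|0\rangle$. The next three theorems describe the resource factor.

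**Theorem 2.** If some state in a resource class $\mathcal R$ has positive coherent information $H(T)-H(T_AT)$, then $\kappa(\mathcal R)=1$. Otherwise $\kappa(\mathcal R)\le\frac12$. Thus $\kappa(\mathcal M)=1$ if $C_Q(\mathcal M)>0$, and $\kappa(\mathcal M)\le\frac12$ if $C_Q(\mathcal M)=0$.

**Theorem 3.**

(a) Let $0<\tau\le1$. Let $\mathcal M$ be an erasure channel of input dimension at least two with survival probability $\tau$, or a pure-loss optical channel of transmissivity $\tau$ with any photon cutoff $N\ge1$. (The case $N=1$ is amplitude damping.) Then
$$\kappa(\mathcal M)=\begin{cases}\tau,&\tau\le\frac12,\\ 1,&\tau>\frac12.\end{cases}$$

(b) The class of $k$-extendible states has $\kappa=1/k$.

**Theorem 4.** In each of the following cases, $\kappa_\lambda\le\lambda^{-c}$ for some $c>0$. Hence $\kappa=0$, and the SRL holds for every regular channel.

(a) No state in $\mathcal R$ is distillable by local operations and two-way classical communication. This includes the PPT class.

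(b) $\mathcal R=\mathcal R(\mathcal M)$, where $\mathcal M(\rho)=(1-p)\mathcal M_0(\rho)+p\,\mathbb 1/\dim Q'$, the channel $\mathcal M_0$ is antidegradable, and $0<p\le1$.

As an example, take Scenario 3 of [1], the qubit depolarizing channel with parameter $0<q<1$. Here $a_1=2(1-q)^2/(2-q)$. Willie's output depends only on the diagonal of the input, so $\mathcal W(X)=\omega_1-\omega\ne0$ for all $X\in\mathcal T$, where $\omega_1=\mathcal W(|1\rangle\langle1|)$. The channel is regular. Writing $\eta$ for the common value of $\eta(X)$,
$$C_*=\frac{\sqrt2\,(1-q)^2}{(2-q)\sqrt\eta}.\tag{6}$$

| Bob's memory | Covert capacity |
|---|---|
| Noiseless | $C_*$ |
| Loss or erasure, $\tau>1/2$ | $C_*$ |
| Loss or erasure, $\tau\le1/2$ | $\tau C_*$ |
| Loss or erasure, $\tau\le1/2$, followed by any depolarizing noise | $0$, and the SRL holds |
| Qubit depolarizing, parameter at most $1/4$ | $C_*$ |
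| Qubit depolarizing, parameter above $1/3$ | $0$, and the SRL holds |

The last two rows use the hashing bound at parameter $1/4$ and antidegradability at parameter $1/3$ [17].

*Remark 2.* The lower bound stated in [1, Theorem 3] is $4/3$ times (6). It is derived with $\alpha$ close to $n^{-2/3}$, normalizing by Willie's polynomially decaying divergence in place of $\delta$. Then $\log(1/\alpha)$ is close to $\frac23\log n$ rather than $\frac12\log n$. For fixed $\delta$, as in [1, Definition 2] and here, Theorem 1 shows that the factor $4/3$ is not attainable.

*Remark 3.* The logarithmic gain can be superactivated. Smith and Yard [18] give a PPT channel and a 50% erasure channel whose product has positive coherent information. This remains true when weak depolarizing noise follows the erasure. Each of the two memories then obeys the SRL by Theorem 4, while together they give $\kappa=1$.

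## IV. Proof of Theorem 1

### A. Proof Idea

The analysis in [1] expands the relative entropy of one two-qubit state in $\alpha$. We derive an expansion for all states, with an $O(\alpha)$ remainder that does not depend on the dimension of Bob's share. In this expansion, the channel enters only through $J$.

We may therefore replace the channel, one use at a time, by a measurement with the same $J$, at a total cost of $O(\sqrt n)$. Conditioning on earlier measurement outcomes is a filtering operation, so it keeps the state in $\mathcal R$. This reduces the converse to a single channel use.

For achievability, we spread one excitation over many copies of a nearly optimal pair in (5) and apply position-based coding.

### B. A Dimension-Free Expansion

Let $\rho_{AT}$ have purification $\Psi=\sum_{v=0}^{d-1}|v\rangle e_v$. For $v\ge1$ and $t>0$, define
$$\begin{aligned}S_v(t)&=\sup_O\Big\{2\operatorname{Re}\langle Oe_0,e_v\rangle-\|O^\dagger\Psi\|^2-t\|Oe_0\|^2\Big\}\\&=\sup_O\frac{|\langle Oe_0,e_v\rangle|^2}{\|O^\dagger\Psi\|^2+t\|Oe_0\|^2},\qquad\qquad \Phi_v=\int_0^1S_v(t)\,dt,\end{aligned}\tag{7}$$
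where $O$ acts on $T$. Since $|\langle e_0,O^\dagger e_v\rangle|\le\|O^\dagger\Psi\|$, we have $S_v(t)\le1$.

**Lemma 5.** Let $\mathcal B$ be any channel with $\sigma$ invertible. There is a constant $C$, depending only on $\mathcal B$, such that for every system $T$ and every state $\rho_{AT}$,
$$\Big|D\big(\mathcal B(\rho_{AT})\,\|\,\sigma\otimes\rho_T\big)-\sum_{v=1}^{d-1}a_v\Phi_v\Big|\le C\operatorname{Tr}F\rho_A .$$

The proof is in Appendix A. For the state (1), $\Phi_1=\alpha\log(1/\alpha)$, which recovers the leading term found in [1].

### C. Converse

Put $h(\ell)=\int_1^\ell\kappa_\lambda\,d\lambda/\lambda$. Then $h(\ell)=(\kappa+o(1))\log\ell$ as $\ell\to\infty$.

**Lemma 6.** Suppose that $\sigma$ is invertible. Let $\rho_{A^nT}\in\mathcal R$ and $\bar\rho=\frac1n\sum_i\rho_{A_i}$. For every $\ell\ge1$,
$$\frac1nD\big(\mathcal B^{\otimes n}(\rho_{A^nT})\,\|\,\sigma^{\otimes n}\otimes\rho_T\big)\le h(\ell)\operatorname{Tr}J\bar\rho+\frac d\ell+C\operatorname{Tr}F\bar\rho .\tag{8}$$

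*Proof.* For $z\in\{\pm1\}^{d-1}$, let $|\chi_z\rangle=|0\rangle+\sum_vz_v\sqrt{a_v}|v\rangle$. The operators
$$2^{1-d}\big(|\chi_z\rangle\langle\chi_z|+F-J\big)$$
are positive and sum to the identity. Let $\mathcal Z$ be the corresponding measurement channel. Its innocent output $\pi$ is uniform, and $\mathcal Z(|v\rangle\langle0|)$ has entries $2^{1-d}z_v\sqrt{a_v}$. By (3), $\mathcal Z$ has the same operator $J$ as $\mathcal B$.

Apply $\mathcal B$ to the first $i$ inputs and $\mathcal Z$ to the others. Let $D_i$ be the relative entropy of the resulting state with respect to $\sigma^{\otimes i}\otimes\pi^{\otimes(n-i)}\otimes\rho_T$. With $U=B_1\cdots B_{i-1}Z_{i+1}\cdots Z_nT$, the chain rule gives
$$D_i-D_{i-1}=D(\mathcal B(\rho_{A_iU})\|\sigma\otimes\rho_U)-D(\mathcal Z(\rho_{A_iU})\|\pi\otimes\rho_U).$$
Apply Lemma 5 to both terms, with $U$ in place of $T$. The main terms cancel, so
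$$D_n\le D_0+Cn\operatorname{Tr}F\bar\rho .$$

Next, let $\rho^{y}_{A_iT}$ be the state conditioned on the outcomes $y=(Z_1,\dots,Z_{i-1})$. By the chain rule,
$$D_0=\sum_i\mathbb E_y\,D\big(\mathcal Z(\rho^y_{A_iT})\,\|\,\pi\otimes\rho^y_T\big).$$
Each conditional state is obtained by filtering, so it belongs to $\mathcal R$. Filtering further onto the span of $|0\rangle$ and $|v\rangle$ shows that its pairs $(e_0,e_v)$ are admissible. Since $\|O^\dagger\Psi\|\ge\|O^\dagger e_0\|$, (5) and (7) give
$$S_v(t)\le\|e_v\|^2\,\kappa_{1/t}/t,\qquad 0<t\le1.$$
Using $S_v(t)\le1$ for $t<1/\ell$, we obtain $\Phi_v\le1/\ell+\|e_v\|^2h(\ell)$. Apply Lemma 5 to each conditional state. The resulting bound is affine in the state, so averaging over $y$ and summing over $i$ proves (8). ∎

Consider an $(M,n,\varepsilon,\delta)$ code. For each message and key, the encoded state lies in $\mathcal R$, and its marginal on $T$ does not depend on the message. Given the key, the mutual information between the message and $B^nT$ is therefore at most the average of the divergences in (8).

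Let $\bar\rho$ now be the input averaged over messages, keys, and channel uses. Fano's inequality and Lemma 6, with $\ell=\sqrt n$, yield
$$(1-\varepsilon)\log M\le n\,h(\sqrt n)\operatorname{Tr}J\bar\rho+d\sqrt n+Cn\operatorname{Tr}F\bar\rho+\log2.\tag{9}$$

Subadditivity of entropy and convexity give $nD(\mathcal W(\bar\rho)\|\omega)\le\delta$. Write $\bar\rho=|0\rangle\langle0|+\alpha X$ with $\alpha\ge0$ and $X\in\mathcal T$. By Pinsker's inequality, $\|\alpha\mathcal W(X)\|=O(n^{-1/2})$, so (2) gives
$$\alpha^2\eta(X)\le(2+o(1))\,\delta/n .$$
Consequently $\alpha=O(n^{-1/2})$, and by (4),
$$\operatorname{Tr}J\bar\rho\le C_*\,\alpha\sqrt{2\eta(X)}\le(2C_*+o(1))\sqrt{\delta/n}.$$
Substituting in (9),
$$(1-\varepsilon)\log M\le(2C_*+o(1))\sqrt{\delta n}\;h(\sqrt n)+O(\sqrt n).$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves $C_{\rm cov}\le\kappa C_*$. If $h$ is bounded, the same inequality gives the SRL.

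### D. Position-Based Coding

**Lemma 7.** Let $\rho_{AT}\in\mathcal R$, and suppose that $\rho_{BT}=\mathcal B(\rho_{AT})$ satisfies $\rho_{BT}\le K\rho_B\otimes\rho_T$. Let $g>0$ and $\log M\le nI(T;B)-2g$. Then there is an $\mathcal R$-assisted code of size $M$ whose channel input is $\rho_A^{\otimes n}$ for every message and whose error probability is at most $2(K+1)n/g^2+4e^{-g}$.

*Proof.* Put $\mu=\rho_{BT}$ and $\nu=\rho_B\otimes\rho_T$. In position-based coding [19], [20], the parties share $M$ blocks of $n$ copies of $\rho_{AT}$, and Alice sends the block indexed by the message. For any test $0\le P\le\mathbb 1$, there is a decoder with error at most
$$2\operatorname{Tr}[(\mathbb 1-P)\mu^{\otimes n}]+4M\operatorname{Tr}[P\nu^{\otimes n}].$$

In terms of the spectral decompositions, let $\iota$ take the value $\log(\mu_j/\nu_i)$ with probability $\mu_j|\langle\nu_i|\mu_j\rangle|^2$. Li [21] constructs, for every $\gamma$, a test with
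$$\operatorname{Tr}[P\nu^{\otimes n}]\le e^{-\gamma},\qquad \operatorname{Tr}[(\mathbb 1-P)\mu^{\otimes n}]\le\Pr(\iota_1+\dots+\iota_n\le\gamma),$$
where the $\iota_i$ are independent copies of $\iota$.

We have $\mathbb E\iota=I(T;B)$, $\mathbb Ee^{-\iota}\le1$, and $\mathbb Ee^{\iota}=\operatorname{Tr}\mu^2\nu^{-1}\le K$. Since $x^2\le e^x+e^{-x}$, the variance of $\iota$ is at most $K+1$. Take $\gamma=nI(T;B)-g$ and apply Chebyshev's inequality. ∎

### E. Achievability

There is nothing to prove if $\kappa=0$, so assume $\kappa>0$.

**Lemma 8.** Suppose that $\sigma$ is invertible, and fix $X\in\mathcal T$. For every small $\alpha>0$ there is $\rho_{AT}\in\mathcal R$ such that, as $\alpha\to0$,
$$\rho_A=|0\rangle\langle0|+\alpha X+O(\alpha^2),\qquad I(T;B)\ge\big(\kappa\operatorname{Tr}JX-o(1)\big)\,\alpha\log\frac1\alpha .$$

*Proof.* Since $\kappa_{1/\alpha}\ge\kappa$, there are admissible unit vectors $e_0,e_1$ and an operator $O$ with
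$$\|Oe_0\|\le1,\qquad\|O^\dagger e_0\|^2\le\alpha,\qquad|\langle Oe_0,e_1\rangle|^2\ge\kappa-\alpha .$$
Subtract from $O$ the scalar $\langle e_0,Oe_0\rangle$, whose modulus is at most $\sqrt\alpha$. This preserves the first two bounds and makes $Oe_0$ and $O^\dagger e_0$ orthogonal to $e_0$. Then replace $e_1$ by its normalized component orthogonal to $e_0$. Now $s=\langle Oe_0,e_1\rangle$ satisfies $\kappa-o(1)\le|s|^2\le1$.

Definition 3 gives no bound on $\|O^\dagger e_1\|$, which enters (7). We remove its effect by using collective excitations, as in the quantum central limit theorem. Take $m$ copies and let $\Omega=e_0^{\otimes m}$. For $c\in\mathbb C^m$, set
$$e(c)=\sum_ic_i\,e_1^{(i)},\qquad O(c)=\sum_ic_iO_i,$$
where $e_1^{(i)}$ is $\Omega$ with its $i$th factor replaced by $e_1$, and $O_i$ acts on copy $i$. Both $e(c)$ and $O(c)\Omega$ are orthogonal to $\Omega$. For $\|c\|,\|c'\|\le1$, orthogonality gives
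$$\langle e(c),e(c')\rangle=\langle c,c'\rangle,\qquad\langle O(c)\Omega,e(c')\rangle=s\langle c,c'\rangle,$$
$$\|O(c)\Omega\|\le1,\qquad\|O(c)^\dagger\Omega\|^2\le\alpha,\qquad\|O(c)^\dagger e(c')\|\le3+\|O^\dagger e_1\|\,\|c'\|_\infty.\tag{10}$$
To see the last bound, expand $O(c)^\dagger e(c')$ as a sum over pairs of copies. The terms with different copies have total norm at most $\sqrt2\|O^\dagger e_0\|$. In the remaining terms, write $O^\dagger e_1=se_0+w$ with $w\perp e_0$. The two parts contribute at most $1$ and $\|w\|\|c'\|_\infty$.

Since $FXF\ge0$, there are vectors $c_1,\dots,c_{d-1}$ with $\langle c_u,c_v\rangle=\langle v|X|u\rangle$. Tensor them with a long uniform unit vector, so that $\|O^\dagger e_1\|\|c_v\|_\infty\le1$. Define
$$\Psi=\beta|0\rangle\Omega+\sum_{v\ge1}|v\rangle\Big(\sqrt\alpha\,e(c_v)+\alpha\langle v|X|0\rangle\,\Omega\Big),$$
where $\beta>0$ normalizes $\Psi$, so that $\beta^2=1-\alpha-O(\alpha^2)$.

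This vector is obtained from $(|0\rangle e_0+|1\rangle e_1)^{\otimes m}$ by a linear map on Alice's side. Hence $\rho_{AT}\in\mathcal R$. Direct computation gives the stated marginal $\rho_A$.

For $c_v\ne0$, use the operator $O(c_v/\|c_v\|)$ in (7). By (10),
$$S_v(t)\ge\frac{\beta^2\alpha|s|^2\langle v|X|v\rangle}{C\alpha+t},\qquad\text{so}\qquad \Phi_v\ge\beta^2\alpha|s|^2\langle v|X|v\rangle\log\frac1{C\alpha}.$$
Finally, $I(T;B)=D(\rho_{BT}\|\sigma\otimes\rho_T)-D(\rho_B\|\sigma)$, and the last term is $O(\alpha^2)$. Lemma 5 completes the proof. ∎

Fix $X\in\mathcal T$ and $0<\zeta<1$, and apply Lemma 8 with
$$\alpha=(1-\zeta)\sqrt{\frac{2\delta}{n\,\eta(X)}} .$$
Every bipartite state obeys $\rho_{BT}\le(\dim B)\,\mathbb 1\otimes\rho_T$. As $\rho_B\to\sigma>0$, Lemma 7 applies with a constant $K$. Taking $g=\sqrt{n\log n}$ gives vanishing error and
$$\log M\ge\Big((1-\zeta)\,\kappa\,\frac{\operatorname{Tr}JX}{\sqrt{2\eta(X)}}-o(1)\Big)\sqrt{\delta n}\log n .$$
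Willie receives exactly $\mathcal W(\rho_A)^{\otimes n}$. By (2), his divergence tends to $(1-\zeta)^2\delta<\delta$. Letting $\zeta\to0$ and optimizing over $X$ proves Theorem 1. ∎

## V. Proofs of Theorems 2–4

The upper bounds on $\kappa$ use a simple form of monogamy. If $O$ and $O'$ act on different systems, then
$$|\langle Oe_0,O'e_0\rangle|=|\langle O'^\dagger e_0,O^\dagger e_0\rangle|\le\|O^\dagger e_0\|\,\|O'^\dagger e_0\|.\tag{11}$$
In words, two parties with low background counts create nearly orthogonal excitations.

### A. The Gap

*Proof of Theorem 2.* Suppose that $\rho\in\mathcal R$ has positive coherent information. By the hashing inequality [22], many copies of $\rho$ can be converted into a Bell pair with fidelity arbitrarily close to one. The protocol consists of an instrument on Alice's side and a channel $\mathcal D$ on Bob's side that depends on her outcome.

Fix an outcome with at least the average fidelity. The conditional state before $\mathcal D$ lies in $\mathcal R$. Take $O=\mathcal D^\dagger(|1\rangle\langle0|)$. As the fidelity tends to one, $\langle Oe_0,e_1\rangle$ and $\|e_1\|^2$ tend to $\frac12$. The Kadison–Schwarz inequality gives $\|Oe_0\|^2\le\frac12+o(1)$ and $\|O^\dagger e_0\|^2=o(1)$. Hence $\kappa_\lambda=1$ for every $\lambda$.

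Now suppose that $\kappa>\frac12$. Let $\mathcal B$ measure a qubit in the basis $|\pm\rangle$, with outcome $Z$. For this channel $J=F$. Lemma 8, with $X=|1\rangle\langle1|-|0\rangle\langle0|$, gives a state in $\mathcal R$ with $\|e_1\|^2=\alpha$ and
$$I(T;Z)\ge(\kappa-o(1))\,\alpha\log(1/\alpha).$$
Let $S(t)$ be the function (7) for $T$, and let $S'(t)$ be the same function for the purifying system $G$. For $O$ on $T$, $O'$ on $G$, and $t\le1$, (11) implies
$$t\|(O+O')e_0\|^2\le t\|Oe_0\|^2+t\|O'e_0\|^2+\|O^\dagger\Psi\|^2+\|O'^\dagger\Psi\|^2.$$
Therefore
$$S(t)+S'(t)\le\sup_y\{2\operatorname{Re}\langle y,e_1\rangle-t\|y\|^2\}=\alpha/t .$$
The sum is also at most $2$. By Lemma 5,
$$I(T;Z)+I(G;Z)\le\alpha\log(1/\alpha)+O(\alpha).$$
Given $Z$, the state on $TG$ is pure. It follows that
$$H(T)-H(AT)=I(T;Z)-I(G;Z)\ge(2\kappa-1-o(1))\,\alpha\log(1/\alpha),$$
which is positive for small $\alpha$.

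For a memory, $C_Q(\mathcal M)>0$ exactly when some pure input to some $\mathcal M^{\otimes m}$ has positive coherent information [23]. By convexity of coherent information in the state, mixed inputs do not change this condition. ∎

### B. Extendible and Undistillable States

First consider one use of the erasure or loss channel, with Stinespring isometry $V$. Take $e_j=V|j\rangle$ and $O=|1\rangle\langle0|$. Then $O^\dagger e_0=0$ and the ratio in (5) is $\tau$. Hence
$$\kappa(\mathcal M)\ge\tau.\tag{12}$$
This pair describes the state (1), stored without coding.

*Proof of Theorem 3(b).* Purify a $k$-extension, and let $O_j$ be a copy of $O$ on $T_j$. By Cauchy–Schwarz and (11),
$$k^2|\langle Oe_0,e_1\rangle|^2\le\|e_1\|^2\Big\|\sum_jO_je_0\Big\|^2\le k\|e_1\|^2\big(\|Oe_0\|^2+(k-1)\|O^\dagger e_0\|^2\big).$$
Thus $\kappa\le1/k$. One use of an erasure channel with $\tau=1/k$ produces $k$-extendible states, so the pair used for (12) gives equality. ∎

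*Proof of Theorem 4(a).* An undistillable state in which Alice holds a qubit is PPT [24]. Write $\rho_{uv}=\langle u|\rho|v\rangle$ for its blocks. Positivity of the partial transpose gives $\rho_{10}=\rho_{00}^{1/2}Y\rho_{11}^{1/2}$ with $\|Y\|\le1$. Hence
$$|\langle Oe_0,e_1\rangle|=|\operatorname{Tr}O^\dagger\rho_{10}|\le\|O^\dagger e_0\|\,\|e_1\|,$$
and $\kappa_\lambda\le1/\lambda$. ∎

### C. Antidegradable Memories

A tensor power of a lossy memory has only the integer-valued extendibility used above, so a finer argument is needed to obtain every $\tau$.

Let $V:Q\to Q'\otimes E$ be a minimal Stinespring isometry of $\mathcal M$, and let $\Pi=VV^\dagger$. By minimality, the vectors $xV\phi$, with $x$ an operator on $Q'$ and $\phi\in Q$, span $Q'\otimes E$.

Call a unital linear map $\Lambda$, from operators on $Q'$ to operators on $E$, *matching* if $V^\dagger\Lambda(x)V=V^\dagger xV$ for all $x$. The adjoint of an antidegrading channel is matching and completely positive. For such a map, define
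$$\Gamma(xV\phi)=\Lambda(x)V\phi .\tag{13}$$
This is a well-defined contraction, because the matrix Kadison–Schwarz inequality gives
$$\Big\|\sum_j\Lambda(x_j)V\phi_j\Big\|^2\le\sum_{j,k}\langle V\phi_j,\Lambda(x_j^\dagger x_k)V\phi_k\rangle=\Big\|\sum_jx_jV\phi_j\Big\|^2.\tag{14}$$
Also $\Gamma V=V$ and $V^\dagger\Gamma=V^\dagger$. Hence $\Gamma=\Pi\oplus\Gamma'$, where $\Gamma'$ acts on the range of $\mathbb 1-\Pi$.

Every admissible pair can be written as $e_j=V^{\otimes m}\phi_j$, where $\phi_j$ may include a purifying system. Put $u=Oe_0$. Then
$$|\langle u,e_1\rangle|\le\|\Pi^{\otimes m}u\|\,\|e_1\|.\tag{15}$$
With $O'=\Lambda^{\otimes m}(O)$, we have $O'e_0=\Gamma^{\otimes m}u$ and $O'^\dagger e_0=\Gamma^{\otimes m}O^\dagger e_0$. So (11) gives, for every $m$,
$$|\langle u,\Gamma^{\otimes m}u\rangle|\le\|O^\dagger e_0\|^2.\tag{16}$$

*Proof of Theorem 3(a).* For $\tau>\frac12$, (12) and Theorem 2 give $\kappa=1$.

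Let $\tau\le\frac12$ and $\theta=\tau/(1-\tau)$. The environment simulates the output by further erasure or loss with efficiency $\theta$. Let $\Lambda$ be the adjoint of this operation, and put
$$\Gamma_2=\begin{pmatrix}0&\sqrt\theta\\ \sqrt\theta&1-\theta\end{pmatrix}.$$
The eigenvalues of $\Gamma_2$ are $1$ and $-\theta$.

For erasure, let $f$ be the flag. Then
$$V\phi=\sqrt\tau\,\phi\otimes f+\sqrt{1-\tau}\,f\otimes\phi,\qquad\Lambda(x)=\big(\theta x_{QQ}+(1-\theta)x_{ff}\mathbb 1_Q\big)\oplus x_{ff}.$$
By (13), $\Gamma$ acts as $\Gamma_2$ on each pair $(\phi\otimes f,\ f\otimes\phi)$. It vanishes on $Q\otimes Q$ and on $f\otimes f$.

For loss, let $a$ and $b$ be the annihilation operators of the output and the environment. Before truncation, $\Lambda(a^{\dagger j}a^k)=\theta^{(j+k)/2}b^{\dagger j}b^k$ and $\sqrt\theta\,bV=aV$. On polynomials in creation operators applied to the vacuum, (13) is therefore the substitution that sends $a^\dagger$ to $\sqrt\theta\,b^\dagger$ and fixes $\sqrt\tau a^\dagger+\sqrt{1-\tau}\,b^\dagger$. This is the second quantization of $\Gamma_2$, which has eigenvalues $(-\theta)^j$. With a cutoff, $\Gamma$ is its compression to at most $N$ photons in each mode.

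In both cases, $\Gamma$ is Hermitian with spectrum in $[-\theta,1]$. The same holds for $\Gamma^{\otimes m}$, which is the identity on the range of $\Pi^{\otimes m}$. Hence $\Gamma^{\otimes m}\ge(1+\theta)\Pi^{\otimes m}-\theta\mathbb 1$, and (16) gives
$$\|\Pi^{\otimes m}u\|^2\le\tau\big(\|u\|^2+\theta^{-1}\|O^\dagger e_0\|^2\big).$$
By (15), $\kappa_\lambda\le\tau$ for $\lambda\ge1/\theta$. This matches (12). ∎

The last step is Hoffman's eigenvalue bound, in the tensor-product form used for intersecting families of sets [25]. Theorem 4(b) also follows from (16), by analytic continuation in $\Lambda$. The details are in Appendix B.

## VI. Energy Constraint Interpretation

In [1], the logarithm is related to communication at low energy. The product formula holds there as well. Remove the warden, and let $C(\mathcal B,\mathcal R,\alpha)$ be the $\mathcal R$-assisted capacity, in nats per channel use, under the average constraint $\operatorname{Tr}F\bar\rho\le\alpha$.

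**Corollary 9.** If $\sigma$ is invertible, then for every resource class, as $\alpha\to0$,
$$C(\mathcal B,\mathcal R,\alpha)=\big(\kappa(\mathcal R)\,\|J\|+o(1)\big)\,\alpha\log\frac1\alpha .$$

*Proof.* For the converse, use Fano's inequality and Lemma 6 with $\ell=1/\alpha$. For achievability when $\kappa>0$, use Lemma 8 with $X=|v\rangle\langle v|-|0\rangle\langle0|$, where $a_v=\|J\|$. The constructed state has energy exactly $\alpha$. Apply Lemma 7 to this fixed state and let $n\to\infty$. ∎

Both factors are transmissivities. The number $a_v$ is the largest value of the ratio in (5) at $\lambda=0$, where $e_0$ and $e_1$ are the images of $|0\rangle$ and $|v\rangle$ under a Stinespring isometry of $\mathcal B$. The resource is evaluated at $\lambda=\infty$. Background noise thus only lowers a constant in the communication channel, but it must be made arbitrarily small in Bob's share of the entanglement.

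## VII. Summary and Discussion

For regular channels and resources closed under tensor products and filtering, the covert capacity is $\kappa C_*$. Any positive quantum capacity of the memory is enough to attain $C_*$. Without it, at least half of the capacity is lost. Lossy memories attain every fraction in $(0,\frac12]$, and arbitrarily weak depolarizing noise returns those memories to the SRL.

Three limitations remain.

1. The optimization (5) ranges over unbounded dimensions, and we have evaluated it only in the cases of Theorems 2–4. For a depolarizing memory with zero quantum capacity and parameter at most $1/3$, we prove only $\kappa\le\frac12$.
2. Copies of a fixed mixed state, with no communication before the covert phase, are not closed under filtering. Our converse applies to the class they generate, but our achievability proof does not apply to the copies themselves.
3. The communication channel is finite-dimensional and regular. A bosonic version would need a substitute for the operator bound $\mu\le K\nu$ used in Appendix A.

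## Appendix Organization

Appendix A proves the dimension-free expansion. Appendix B proves the bound for antidegradable memories with depolarizing noise.

## Appendix A: Proof of Lemma 5

Compressing $O$ to the support of $\rho_T$ does not decrease the objective in (7), so assume $\rho_T>0$. Put
$$\alpha=\operatorname{Tr}F\rho_A,\qquad\mu=\mathcal B(\rho_{AT}),\qquad\nu=\sigma\otimes\rho_T,\qquad\Delta=\mu-\nu,$$
and $K=\dim B/\lambda_{\min}(\sigma)$. Write $\rho_{v0}=\langle v|\rho_{AT}|0\rangle$.

Let $V$ be a Stinespring isometry of $\mathcal B$. Split $\xi=V\Psi$ as $\xi_0+\xi_1$, where $\xi_0=V|0\rangle\otimes e_0$, so that $\|\xi_1\|^2=\alpha$. On $BT$, the marginal of $\xi_0$ is $\nu_0=\sigma\otimes\rho_{00}\le\nu$, and $\operatorname{Tr}(\nu-\nu_0)=\alpha$. The marginals of $\xi$ and $\xi_1$ are at most $K\nu$, because their marginals on $T$ are at most $\rho_T$.

For an operator $z$ on $BT$, write $|z|_\nu^2=\operatorname{Tr}z^\dagger\nu z$. Then
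$$\|z^\dagger\xi\|,\ \|z^\dagger\xi_1\|\le\sqrt K\,|z|_\nu.\tag{17}$$

### A. Two Quadratic Forms

Let $\mathsf L$ and $\mathsf R$ denote left and right multiplication. We use the representation of Lesniewski and Ruskai [26],
$$D(\mu\|\nu)=\int_0^\infty\frac{\chi(t)}{(1+t)^2}\,dt,\qquad\chi(t)=\operatorname{Tr}\big[\Delta\,(\mathsf L_\nu+t\mathsf R_\mu)^{-1}(\Delta)\big].\tag{18}$$
In the eigenbases of $\nu$ and $\mu$, it reduces to the identity
$$\int_0^\infty\frac{(x-y)^2\,dt}{(y+tx)(1+t)^2}=x\log\frac xy-x+y,\qquad x\ge0,\ y>0.$$

Let $R=\sum_{v\ge1}\mathcal B(|v\rangle\langle0|)\otimes\rho_{v0}$, which is the marginal of $|\xi_1\rangle\langle\xi_0|$ on $BT$. Put
$$S(t)=\operatorname{Tr}\big[R^\dagger(\mathsf L_\nu+t\mathsf R_{\nu_0})^{-1}(R)\big].$$
Then $\chi(t)=\max_zf(z)$ and $S(t)=\max_zg(z)$, where
$$f(z)=2\operatorname{Re}\operatorname{Tr}z^\dagger\Delta-|z|_\nu^2-t\|z\xi\|^2,$$
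$$g(z)=2\operatorname{Re}\langle z\xi_0,\xi_1\rangle-|z|_\nu^2-t\|z\xi_0\|^2 .$$
By (17) and Cauchy–Schwarz,
$$\big|\operatorname{Tr}z^\dagger\Delta-\langle z\xi_0,\xi_1\rangle\big|=\big|\langle\xi_1,z^\dagger\xi\rangle-\operatorname{Tr}z^\dagger(\nu-\nu_0)\big|\le C\sqrt\alpha\,|z|_\nu.\tag{19}$$

### B. Comparison of the Maximizers

Let $0<t\le1$. Cauchy–Schwarz gives $S(t)\le\alpha/t$. Next,
$$|\langle z\xi_0,\xi_1\rangle|\le|\langle z\xi,\xi_1\rangle|+|\langle\xi_1,z^\dagger\xi_1\rangle|\le\sqrt\alpha\,\|z\xi\|+C\sqrt\alpha\,|z|_\nu .$$
Together with (19), this gives $\chi(t)\le C\alpha/t$. At each maximizer, the two penalty terms sum to the maximum value.

We also need the operator norms of the maximizers. For $P>0$ and $P'\ge0$,
$$(\mathsf L_P+t\mathsf R_{P'})^{-1}(P^{1/2}YP'^{1/2})=\int_0^\infty e^{-sP}P^{1/2}\,Y\,P'^{1/2}e^{-stP'}\,ds .$$
By Cauchy–Schwarz, this has operator norm at most $\|Y\|/(2\sqrt t)$.

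The bounds on the marginals give $R=\nu^{1/2}Y\nu_0^{1/2}$ and $\mu=\nu^{1/2}Y'\mu^{1/2}$, with $\|Y\|,\|Y'\|\le\sqrt K$. Also, $\Delta=(1+t)\mu-(\mathsf L_\nu+t\mathsf R_\mu)(\mathbb 1)$. Hence the maximizers $(\mathsf L_\nu+t\mathsf R_\mu)^{-1}(\Delta)$ and $(\mathsf L_\nu+t\mathsf R_{\nu_0})^{-1}(R)$ both have operator norm at most $C/\sqrt t$.

It follows that each maximizer satisfies
$$|z|_\nu,\ \|z\xi_1\|\le C\sqrt{\alpha/t},\qquad\|z\xi\|,\ \|z\xi_0\|\le C\sqrt\alpha/t .$$
At each of them, (19) gives
$$|f(z)-g(z)|\le C\sqrt\alpha\,|z|_\nu+t\|z\xi_1\|\big(\|z\xi\|+\|z\xi_0\|\big)\le C\alpha/\sqrt t .$$
Thus $|\chi(t)-S(t)|\le C\alpha/\sqrt t$, which is integrable at zero.

For $t\ge1$ we have $\chi(t)\le\chi(1)\le C\alpha$. For $t\le1$ we have $1-(1+t)^{-2}\le2t$ and $t\chi(t)\le C\alpha$. So (18) becomes
$$D(\mu\|\nu)=\int_0^1S(t)\,dt+O(\alpha).$$

### C. Separation of the Channel

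Let $\sigma_b$, $x_i$, and $y_j$ be the eigenvalues of $\sigma$, $\rho_T$, and $\rho_{00}$. Expand $R$ in the eigenbasis of $\nu$ on the left and that of $\nu_0$ on the right. Entries with $y_j=0$ vanish, and
$$\int_0^1S(t)\,dt=\sum_{b,c,i,j}\frac{|R_{bi,cj}|^2}{\sigma_cy_j}\log\Big(1+\frac{\sigma_cy_j}{\sigma_bx_i}\Big).$$
The weights sum to $\operatorname{Tr}R\nu_0^{-1}R^\dagger\le\|\xi_1\|^2=\alpha$. Deleting $\sigma_c/\sigma_b$ inside the logarithm therefore changes the sum by at most $\alpha\log(1/\lambda_{\min}(\sigma))$.

After this deletion, the sum over $b$ and $c$ produces the matrix (3), which is diagonal in our basis. What remains is
$$\sum_va_v\int_0^1\sum_{i,j}\frac{|(\rho_{v0})_{ij}|^2}{x_i+ty_j}\,dt .$$
The inner sum is the maximum of the quadratic objective in (7), namely $S_v(t)$. This proves the lemma. ∎

## Appendix B: Proof of Theorem 4(b)

We use the notation of Section V-C and the following form of the two-constants theorem [27]. Fix a closed disc, a segment of positive length in it, and an interior point. There is $c\in(0,1]$ such that every polynomial bounded by $1$ on the disc, and by $\epsilon\le1$ on the segment, is bounded by $\epsilon^c$ at that point.

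### A. Two Matching Maps

The Choi matrix of $\mathcal M$ is invertible, so $\dim E=\dim Q\cdot\dim Q'$. The surjection $x\otimes\phi\mapsto xV\phi$ is then a bijection. Hence (13) defines $\Gamma=\Pi\oplus\Gamma'$ for every matching map, whether or not it is positive.

The map $y\mapsto yV$, from operators on $E$ to operators $Q\to Q'\otimes E$, is injective by minimality. By dimension it is bijective. So there is a unique linear map $\Lambda_*$ with $\Lambda_*(x)V=\Pi xV$. It is matching, and its operator $\Gamma$ is $\Pi$.

One dilation of $\mathcal M$ has an environment that contains the environment of $\mathcal M_0$. Since $\mathcal M_0$ is antidegradable, some channel $\mathcal E$ on $E$ simulates $\mathcal M_0$. With $\operatorname{tr}$ the normalized trace, the map
$$\Lambda_0(x)=(1-p)\,\mathcal E^\dagger(x)+p\operatorname{tr}(x)\mathbb 1_E$$
is matching and has a positive definite Choi matrix. Denote its operator by $\Gamma_0=\Pi\oplus\Gamma_0'$.

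We claim that $\|\Gamma_0'\|<1$. Write $w=\sum_jx_jV\phi_j$, where $x_0=\mathbb 1$ and the $x_j$ form an orthonormal basis for $\operatorname{tr}$. The slack in the first inequality of (14) is concave in $\Lambda$ and nonnegative for all unital completely positive maps. For $\Lambda=\operatorname{tr}(\cdot)\mathbb 1$, it equals $\sum_{j\ge1}\|\phi_j\|^2$. Therefore
$$\|w\|^2-\|\Gamma_0w\|^2\ge p\sum_{j\ge1}\|\phi_j\|^2 .$$
The right side is positive unless $w$ lies in the range of $V$. This proves the claim.

### B. Analytic Continuation

Write $\Lambda_*-\Lambda_0=\Theta_1+i\Theta_2$, where $\Theta_1$ and $\Theta_2$ preserve Hermiticity. Each satisfies $\Theta_j(\mathbb 1)=0$ and $V^\dagger\Theta_j(x)V=0$. Thus
$$\Lambda_{s,z}=\Lambda_0+s(\Theta_1+z\Theta_2)$$
is matching for all complex $s$ and $z$. Let $\Gamma_{s,z}$ be its operator.

By continuity, there is $s_0\in(0,1)$, depending only on the single-cell maps, such that for $0\le s\le s_0$:

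- $\Lambda_{s,z}$ is completely positive for real $z\in[-2,2]$;
- $\|\Gamma_{s,z}\|\le1$ for complex $|z|\le2$.

Take any $m$, any admissible pair, and any $O$ with $u=Oe_0\ne0$. Put
$$\epsilon=\frac{\|O^\dagger e_0\|^2}{\|u\|^2},\qquad P(s,z)=\frac{\langle u,\Gamma_{s,z}^{\otimes m}u\rangle}{\|u\|^2}.$$
The function $P$ is a polynomial. Suppose first that $\epsilon\le1$.

For fixed $s\in[0,s_0]$, we have $|P|\le1$ on the disc $|z|\le2$, and (16) gives $|P|\le\epsilon$ on $[-2,2]$. Hence $|P(s,i)|\le\epsilon^{c_1}$.

Next, $\Gamma_{s,i}=\Pi\oplus(1-s)\Gamma_0'$, so $|P(s,i)|\le1$ on the disc $|s-1|\le1$. Applying the theorem in $s$, with the segment $[0,s_0]$, gives
$$\frac{\|\Pi^{\otimes m}u\|^2}{\|u\|^2}=P(1,i)\le\epsilon^c .$$
The exponent $c\in(0,1]$ does not depend on $m$. For $\epsilon>1$ the same bound is trivial.

In all cases,
$$\|\Pi^{\otimes m}u\|^2\le\|u\|^{2(1-c)}\|O^\dagger e_0\|^{2c}\le\lambda^{-c}\big(\|u\|^2+\lambda\|O^\dagger e_0\|^2\big).$$
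By (15), $\kappa_\lambda\le\lambda^{-c}$. ∎

## References

[1] E. Zlotnick, B. A. Bash, and U. Pereg, "Entanglement-assisted covert communication via qubit depolarizing channels," arXiv:2305.05477.

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] M. S. Bullock, A. Sheikholeslami, M. Tahmasbi, R. C. Macdonald, S. Guha, and B. A. Bash, "Fundamental limits of covert communication over classical-quantum channels," arXiv:1601.06826.

[6] L. Wang, "Optimal throughput for covert communication over a classical-quantum channel," arXiv:1603.05823.

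[7] C. N. Gagatsos, M. S. Bullock, and B. A. Bash, "Covert capacity of bosonic channels," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[8] H. Shi, Z. Zhang, and Q. Zhuang, "Practical route to entanglement-assisted communication over noisy bosonic channels," *Phys. Rev. Applied*, vol. 13, 2020.

[9] M. Horodecki, P. Horodecki, R. Horodecki, D. Leung, and B. Terhal, "Classical capacity of a noiseless quantum channel assisted by noisy entanglement," *Quantum Inf. Comput.*, vol. 1, 2001.

[10] Q. Zhuang, E. Y. Zhu, and P. W. Shor, "Additive classical capacity of quantum channels assisted by noisy entanglement," *Phys. Rev. Lett.*, vol. 118, 2017.

[11] U. Pereg, C. Deppe, and H. Boche, "Communication with unreliable entanglement assistance," arXiv:2112.09227.

[12] "Not all bipartite entangled states are useful for classical communication," arXiv:2612.34520.

[13] D. Ding, D. S. Pavlichin, and M. M. Wilde, "Quantum channel capacities per unit cost," arXiv:1705.08878.

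[14] E. Kaur, S. Das, M. M. Wilde, and A. Winter, "Resource theory of unextendibility and non-asymptotic quantum capacity," arXiv:1803.10710.

[15] T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß, and N. Wyderka, "Sharp quantum capacity thresholds: Exponential strong converses for degradable and antidegradable channels," arXiv:2608.01308.

[16] H.-C. Cheng and M. Tomamichel, "No information transmission through quantum channels above capacity," arXiv:2609.08998.

[17] D. Bruß, D. P. DiVincenzo, A. Ekert, C. A. Fuchs, C. Macchiavello, and J. A. Smolin, "Optimal universal and state-dependent quantum cloning," *Phys. Rev. A*, vol. 57, 1998.

[18] G. Smith and J. Yard, "Quantum communication with zero-capacity channels," *Science*, vol. 321, 2008.

[19] A. Anshu, R. Jain, and N. A. Warsi, "One shot entanglement assisted classical and quantum communication over noisy quantum channels: A hypothesis testing and convex split approach," arXiv:1702.01940.

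[20] H. Qi, Q. Wang, and M. M. Wilde, "Applications of position-based coding to classical communication over quantum channels," *J. Phys. A*, vol. 51, 2018.

[21] K. Li, "Second-order asymptotics for quantum hypothesis testing," *Ann. Statist.*, vol. 42, 2014.

[22] I. Devetak and A. Winter, "Distillation of secret key and entanglement from quantum states," *Proc. R. Soc. A*, vol. 461, 2005.

[23] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[24] W. Dür, J. I. Cirac, M. Lewenstein, and D. Bruß, "Distillability and partial transposition in bipartite systems," *Phys. Rev. A*, vol. 61, 2000.

[25] E. Friedgut, "On the measure of intersecting families, uniqueness and stability," *Combinatorica*, vol. 28, 2008.

[26] A. Lesniewski and M. B. Ruskai, "Monotone Riemannian metrics and relative entropy on noncommutative probability spaces," *J. Math. Phys.*, vol. 40, 1999.

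[27] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995, Sec. 4.3.
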